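# The Gain-Space Ellipsoid Algorithm: Robust State-Feedback Design without Computing a Common Lyapunov Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops an alternative to the Ellipsoid Algorithm (EA) of Kanev, De Schutter and Verhaegen for robust state-feedback design. The EA searches for a gain together with a common Lyapunov matrix, so its bound on the number of correction steps grows with the fourth power of the plant order $n$. The new algorithm updates only the gain and an $m\times m$ matrix, where $m$ is the number of inputs.

Suppose that a family of discrete-time plants is quadratically stabilizable with decay rate $\rho$, and that closed-loop poles of modulus less than $\theta>\rho$ are required. Then on every sequence of plants the algorithm makes at most $(1+o(1))\,m\ln\chi/\ln(\theta/\rho)$ corrections as $\chi\to\infty$, where $\chi$ is the normalized error of the initial gain. The bound is uniform in $n$. When $n$ is unrestricted, no deterministic algorithm has a smaller leading constant.

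If one assumes only that some controller, possibly nonlinear and dynamic, achieves the rate $\rho$ under arbitrary switching, the same algorithm reaches any $\theta>(1+\sqrt m)\rho$ with logarithmically many corrections. This factor is exact for $m=1$ and of the right order for all $m$. Under a decay margin, the algorithm also attains the $\mathcal H_2$ and $\mathcal H_\infty$ levels of the standard LMIs. The guarantees obtained concern constant values of the uncertainty.

**keywords:** probabilistic robustness, robust state feedback, ellipsoid algorithm, correction steps.

## 1 Introduction

The Ellipsoid Algorithm for probabilistic design was introduced by Kanev, De Schutter and Verhaegen [18] as a faster replacement for the subgradient iteration of [20, 7]. These methods draw one plant at a time, and correct the current design only when it fails on that plant. They therefore allow any dependence on the uncertain parameters. Their efficiency is measured by the number of *correction steps*, which also determines the number of samples once a stopping rule is added [19].

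Their drawback is the size of the search space. To make state-feedback design convex, the gain is written as $F=LQ^{-1}$, where $Q$ is a common Lyapunov matrix [4]. This gives $N=n(n+1)/2+mn$ unknowns. Up to logarithmic factors, the bound of [18] is of order $N^2$. Cutting-plane methods have since been brought into probabilistic design [6], and the best general ones need of the order of $N$ corrections [22, 16]. The sample bounds for the scenario approach and its sequential versions are also of order $N$ [5, 9]. Thus all these bounds are at least quadratic in $n$, even for one input. Gradient methods can work directly on $F$, but the problem is then non-convex, and the global convergence result of [11] requires plants that are close to each other.

The approach in this paper uses the *existence* of $Q$ without ever computing it. It generates ellipsoids in the space of gains whose shape is the Kronecker product of a known $m\times m$ matrix and the unknown $Q$. Their centers can be updated without $Q$. The main results are as follows.

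- For a family that is quadratically stabilizable with rate $\rho$ and a target pole radius $\theta>\rho$, the number of corrections has a bound in which $n$ does not appear (Theorem 1). Its leading term $m\ln\chi/\ln(\theta/\rho)$ is optimal for deterministic algorithms on plants of unrestricted order, and within a factor two of optimal for randomized ones (Theorem 2).
- No quadratic Lyapunov function need exist. It suffices that some causal controller achieves the rate $\rho$ under arbitrary switching, and that $\theta>(1+\sqrt m)\rho$ (Theorem 3). No method that returns a static gain can improve this factor for $m=1$, or its order for general $m$ (Theorem 4). The LMI formulation can lose a factor $\sqrt n$.
- If the common-Lyapunov $\mathcal H_2$ or $\mathcal H_\infty$ conditions hold with a decay rate $\rho<1$, their performance level is reached with the same type of bound (Theorem 5).

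Three limitations should be noted. First, no common Lyapunov matrix is returned, so the design is validated for constant uncertainty. Second, the bound is inversely proportional to the margin $\ln(\theta/\rho)$, whereas cutting-plane bounds are logarithmic in the margin. The improvement therefore occurs when $m/\ln(\theta/\rho)\ll n^2$. Third, $\chi$ may itself grow with $n$ in a given family, though only its logarithm enters.

Several ingredients are classical. The update is a weighted recursive least-squares step, as in bounding-ellipsoid identification [10], and the determinant argument is familiar from on-line learning [2, 8]. That multi-output least squares with common regressors does not depend on the output weighting is known from [23]. Left eigenvectors and unstable subspaces are standard tools for a single plant [21, 15]. The best decay rate under switching is studied in [14], and nonlinear feedback is known to outperform linear feedback for such systems [3]. The number $1+\sqrt m$ is the classical bound for projections onto subspaces of codimension $m$ [17, 12]; here it is reached by an algorithm with no access to the underlying norm. To our knowledge, the algorithm and its bounds are new for robust design.

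Section 2 formulates the problem and recalls the EA. Section 3 develops the new algorithm and proves the upper and lower bounds. Section 4 removes the quadratic Lyapunov function from the assumptions. Section 5 treats $\mathcal H_2$ and $\mathcal H_\infty$ design, and Section 6 concludes.

## 2 Introduction to the Problem

### 2.1 Notation and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{spr}$ for the spectral radius, and $e_j$ for the unit vectors of $\mathbb R^n$. For $Q\succ0$ of order $n$ and a matrix $X$ with $n$ columns, let
$$\|X\|_Q\triangleq\|XQ^{1/2}\|_F .$$

Consider the uncertain system
$$x_{t+1}=A(\Delta)x_t+B(\Delta)u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad \Delta\in\boldsymbol\Delta. \tag{1}$$
The set $\boldsymbol\Delta$ and the dependence on $\Delta$ are arbitrary, except that $B$ is bounded. The argument $\Delta$ is often omitted. In probabilistic statements all data and selections are assumed measurable. A number $\theta>0$ and an initial gain $F_0$ are given. The gain $F_0$ need not stabilize any plant.

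**Control Problem:** Find $F\in\mathbb R^{m\times n}$ such that $\operatorname{spr}(A(\Delta)+B(\Delta)F)<\theta$ for all $\Delta\in\boldsymbol\Delta$.

We say that $F$ *fails* at $\Delta$ if this inequality is violated. The case $\theta=1$ is robust stabilization. The usual hypothesis that makes the problem tractable is the following.

**Assumption 1 (Quadratic Stabilizability).** *For some $\rho\in(0,\theta)$ there exist $Q\succ0$ and $F_*$ such that*
$$(A+BF_*)Q(A+BF_*)^T\preceq\rho^2Q\qquad\text{for all }\Delta\in\boldsymbol\Delta. \tag{2}$$

Neither $Q$ nor $F_*$ is known. For the analysis only, define
$$\beta\triangleq\sup_\Delta\|Q^{-1/2}B(\Delta)\|,\qquad R\triangleq\|F_0-F_*\|_Q,\qquad \chi\triangleq\beta R/\rho. \tag{3}$$
The number $\chi$ does not depend on the state coordinates. It is at most $\sqrt{\operatorname{cond}Q}\,\|F_0-F_*\|_F\sup_\Delta\|B\|/\rho$.

### 2.2 The Ellipsoid Algorithm (EA)

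With $L=F_*Q$, condition (2) becomes the LMI
$$\begin{bmatrix}\rho^2Q&AQ+BL\\ (AQ+BL)^T&Q\end{bmatrix}\succeq0. \tag{4}$$
After a normalization of $Q$, the EA encloses the solution set $\mathcal S\subset\mathbb R^N$ in an ellipsoid $E^{(0)}$. It cuts the current ellipsoid whenever its center violates the sampled LMI. By [18, Lemma 3], it makes at most
$$I_{EA}=2N\left\lceil\ln\frac{\operatorname{vol}E^{(0)}}{\operatorname{vol}\mathcal S}\right\rceil \tag{5}$$
corrections. Some dependence on $n$ is unavoidable for a method that must find $Q$, even when the margin is large.

**Example 1.** Let $n$ be even and $B=0$. The $j$-th of $n/2$ plants has $A=2e_ae_b^T$, where $(a,b)$ is either $(2j-1,2j)$ or $(2j,2j-1)$. Whichever orientations are chosen, (2) holds with $\rho=1/2$ and a diagonal $Q$ having $Q_{aa}=16$ and $Q_{bb}=1$.

However, even the relaxed inequality $AQA^T\preceq Q$ requires $4Q_{bb}\le Q_{aa}$, which cannot hold for both orientations. Any deterministic method that proposes $Q$ can thus be forced to make $n/2$ corrections. None of them is needed for the Control Problem, since every plant is nilpotent.

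## 3 The Gain-Space Ellipsoid Algorithm (GEA)

The algorithm stores a gain $F$ and a matrix $H\succ0$ of order $m$. It starts from $F=F_0$ and $H=I$, and has one parameter $\omega>0$. One iteration is as follows.

**Algorithm 1 (Gain-Space Ellipsoid Algorithm).**

*Step 1:* Take the next sample $\Delta$ and set $M=A+BF$. If $\operatorname{spr}M<\theta$, leave $F$ and $H$ unchanged and end the iteration.

*Step 2:* Find $v\in\mathbb C^n\setminus\{0\}$ with $v^TM=\lambda v^T$ and $|\lambda|\ge\theta$. Form
$$V=[\operatorname{Re}v,\ \operatorname{Im}v]^T,\qquad Y=VM,\qquad U=VB. \tag{6}$$

*Step 3:* With $\tau=\operatorname{tr}(UH^{-1}U^T)$ and $w=\omega/\tau$, replace $H$ and $F$ by
$$H_+=H+wU^TU,\qquad F_+=F-wH_+^{-1}U^TY. \tag{7}$$

We call $(Y,U)$ a *cut*, and an execution of Step 3 a *correction*. The proofs below show that $U\ne0$, so that (7) is defined. Since $\|Vx\|=|v^Tx|$ for real $x$, the cut (6) satisfies
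$$\|Yx\|=|\lambda|\,\|Vx\|\ge\theta\|Vx\|\qquad\text{for all }x\in\mathbb R^n. \tag{8}$$

The next two lemmas apply to cuts with any number of rows.

**Lemma 1.** *Let $U\neq0$. For $x\in\mathbb R^n$ and $u\in\mathbb R^m$, put $d=Fx-u$ and $d_+=F_+x-u$. Then*
$$d_+^TH_+d_+\le d^THd+w\Big(\|Yx-Ud\|^2-\frac{\|Yx\|^2}{1+\omega}\Big), \tag{9}$$
$$\|Ud\|^2\le\tau\, d^THd, \tag{10}$$
$$\det H_+\ge(1+\omega)\det H,\qquad \operatorname{tr}H_+=\operatorname{tr}H+\omega\|U\|_F^2/\tau. \tag{11}$$

*Proof:* Put $y=Yx$ and consider
$$f(z)=(z-d)^TH(z-d)+w\|y+U(z-d)\|^2 .$$
Its Hessian is $2H_+$, and its minimizer is $d-wH_+^{-1}U^Ty=d_+$. By the matrix inversion lemma,
$$f(d_+)=w\,y^T(I+wUH^{-1}U^T)^{-1}y .$$
The matrix $wUH^{-1}U^T$ is positive semidefinite with trace $\omega$, so $f(d_+)\ge w\|y\|^2/(1+\omega)$. Now (9) follows from $f(0)=f(d_+)+d_+^TH_+d_+$.

Inequality (10) holds because $\|UH^{-1/2}\|_F^2=\tau$. Finally,
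$$\det H_+/\det H=\det(I+wUH^{-1}U^T)\ge1+\omega,$$
and the trace formula is immediate. ∎

For $\chi\ge0$ and $0<s<1$, define
$$I(\chi,s)\triangleq\frac{m\,(\Lambda+\ln2\Lambda)}{2\ln(1/s)},\qquad \Lambda\triangleq\ln\Big(e+\frac{\chi^2}{(1-s)^2}\Big). \tag{12}$$
This number is at most $m\Lambda/\ln(1/s)$. For fixed $s$ it equals $(1+o(1))\,m\ln\chi/\ln(1/s)$ as $\chi\to\infty$.

**Lemma 2.** *Suppose there are $Q\succ0$, $F_*$, $s\in(0,1)$ and $c\ge0$ such that every cut, made at the current gain $F$, satisfies*
$$Y\ne0,\qquad \|Y-U(F-F_*)\|_Q\le s\|Y\|_Q,\qquad \|U\|_F\le c\|Y\|_Q. \tag{13}$$
*Let $\omega=s^{-2}-1$ and $R=\|F_0-F_*\|_Q$. Then $F_*$ always lies in the ellipsoid*
$$\mathcal E=\{G\in\mathbb R^{m\times n}:\ \|H^{1/2}(G-F)\|_Q\le R\},$$
*and the update (7) is performed at most $I(cR/s,\,s)$ times.*

*Proof:* The first two conditions in (13) imply $U\ne0$. Let $\Phi=\|H^{1/2}(F-F_*)\|_Q^2$, which is initially $R^2$. Sum (9) over the columns $x$ of $Q^{1/2}$, with $u=F_*x$. Since $1/(1+\omega)=s^2$,
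$$\Phi_+\le\Phi+w\big(\|Y-U(F-F_*)\|_Q^2-s^2\|Y\|_Q^2\big)\le\Phi .$$
This proves the first claim.

Summing (10) in the same way and using the triangle inequality gives
$$(1-s)\|Y\|_Q\le\|U(F-F_*)\|_Q\le\sqrt\tau\,R .$$
Put $\chi=cR/s$. By (11), a correction increases $\operatorname{tr}H$ by at most
$$\frac{\omega c^2R^2}{(1-s)^2}=\chi^2\,\frac{1+s}{1-s}\le\frac{2\chi^2}{1-s}.$$
After $T$ corrections, (11) and the arithmetic-geometric mean inequality therefore yield
$$s^{-2T/m}\le(\det H)^{1/m}\le\frac{\operatorname{tr}H}{m}\le1+\frac{2T\chi^2}{m(1-s)} .$$

Let $y=(2T/m)\ln(1/s)$. Since $\ln(1/s)\ge1-s$, we obtain $e^y\le1+y\chi^2/(1-s)^2$. If $y\ge1$, this gives $y\le\Lambda+\ln y$. As $\ln y\le y/2$, it follows that $y\le2\Lambda$, and then that $y\le\Lambda+\ln2\Lambda$. The last inequality also holds when $y<1$, because $\Lambda\ge1$. ∎

The ellipsoid $\mathcal E$ involves $Q$ and $R$, so it cannot be computed, but its center can. Its volume is proportional to $(\det H)^{-n/2}$, so each correction multiplies the volume by at most $s^n$. The corresponding factor in the analysis of the EA is $e^{-1/(2N)}$.

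**Theorem 1 (Convergence of the GEA).** *Suppose that Assumption 1 holds, and let $\omega=(\theta/\rho)^2-1$. Then on every sequence of samples, including one chosen adaptively, Algorithm 1 makes at most*
$$I_{GEA}=I(\chi,\rho/\theta)$$
*corrections, with $\chi$ given by (3).*

*Proof:* By (8), $\|Y\|_Q\ge\theta\|V\|_Q>0$. Since $Y-U(F-F_*)=V(A+BF_*)$, condition (2) gives
$$\|Y-U(F-F_*)\|_Q\le\rho\|V\|_Q\le(\rho/\theta)\|Y\|_Q .$$
Also $\|U\|_F\le\beta\|V\|_Q\le(\beta/\theta)\|Y\|_Q$. Apply Lemma 2 with $s=\rho/\theta$ and $c=\beta/\theta$. ∎

No initial ellipsoid and no radius of a feasible ball are required. A standard stopping rule, as in [19], gives the probabilistic guarantee.

**Corollary 1.** *In Theorem 1, let the samples be independent with a common distribution. Let $p(F)$ be the probability that $F$ fails, and write $I=I_{GEA}$.*

*(i) With probability one the gain is eventually constant and satisfies $p(F)=0$. It solves the Control Problem if every non-solution has $p(F)>0$.*

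*(ii) Given $\varepsilon,\delta\in(0,1)$, stop when the gain obtained after $i$ corrections has passed $\lceil\varepsilon^{-1}\ln((i+1)(i+2)/\delta)\rceil$ consecutive samples. Then at most*
$$(I+1)\big\lceil\varepsilon^{-1}\ln\big((I+1)(I+2)/\delta\big)\big\rceil$$
*samples are used, and the output satisfies $p(F)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof:* A gain with $p(F)>0$ is almost surely corrected, and there are at most $I$ corrections. This proves (i).

Conditionally on the past, a gain with $p(F)>\varepsilon$ passes the $i$-th test with probability at most $\delta/((i+1)(i+2))$. These numbers sum to $\delta$ over $i\ge0$. At most $I+1$ gains are tested, which proves (ii). ∎

We next show that Theorem 1 is sharp. Consider any algorithm that proposes a gain, is shown a plant, and repeats. It may remember all plants and use unlimited computation.

**Theorem 2 (Lower Bound).** *Let $s=\rho/\theta<1$ and $\bar\chi\ge\sqrt m/s$, and suppose that*
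$$n\ge k\triangleq\left\lfloor\frac{\ln(\bar\chi/\sqrt m)}{\ln(1/s)}\right\rfloor .$$
*For every deterministic algorithm there is a sequence of plants on which it fails $mk$ times, although Assumption 1 holds with $Q=I$ and with $\chi\le\bar\chi$ for $F_0=0$. For every randomized algorithm there is such a sequence on which it fails at least $mk/2$ times in expectation. The latter bound, decreased by an arbitrarily small amount, also holds for a suitable distribution of independent samples.*

*Proof:* For $j=1,\dots,k$, put
$$d_j=\frac{s^{j-1}}{\sqrt{1-s^2}},\qquad a_j=(1-s^2)d_j .$$
Since $a_l^2=s^{2l-2}-s^{2l}$, we have $\sum_{l>j}a_l^2\le s^{2j}$ for $0\le j\le k$.

Take signs $\sigma_{ij}$ for $i\le m$ and $j\le k$. Let $F_*$ have entries $\sigma_{ij}a_j$ in its first $k$ columns and zeros elsewhere. With $f_i$ the unit vectors of $\mathbb R^m$, define plant $(i,j)$ by
$$A=-\frac{\theta}{d_j}\,e_jc_{ij}^T,\qquad B=\frac{\theta}{d_j}\,e_jf_i^T,\qquad c_{ij}=\sum_{l<j}\sigma_{il}a_le_l+\sigma_{ij}d_je_j .$$
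Its closed-loop matrix is $(\theta/d_j)\,e_j(F^Tf_i-c_{ij})^T$. For $F=F_*$,
$$\|F_*^Tf_i-c_{ij}\|^2\le(d_j-a_j)^2+s^{2j}=s^4d_j^2+s^2(1-s^2)d_j^2=s^2d_j^2 .$$
Thus (2) holds with $Q=I$ for every choice of signs. Moreover $R\le\sqrt m$ and $\beta\le\theta s^{1-k}$, so $\chi\le\sqrt m\,s^{-k}\le\bar\chi$.

For an arbitrary gain $F$, the closed loop has spectral radius $\theta|F_{ij}-\sigma_{ij}d_j|/d_j$. This is at least $\theta$ whenever $\sigma_{ij}F_{ij}\le0$. Present the plants in order of increasing $j$. No plant preceding $(i,j)$ depends on $\sigma_{ij}$. Against a deterministic algorithm, each sign can therefore be chosen to cause a failure. With independent uniform signs, any algorithm fails on each plant with probability at least $1/2$, and averaging gives a fixed choice of signs.

For independent sampling, give the $t$-th plant in this order a probability proportional to $\eta^t$. As $\eta\to0$, the plants make their first appearances in the prescribed order with probability tending to one. The sequence of indices is independent of the signs, so the same argument applies to these first appearances. ∎

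Consequently, for fixed $m$ and $\theta/\rho$ and unrestricted $n$, the best worst-case number of failures of a deterministic algorithm is
$$(1+o(1))\,\frac{m\ln\chi}{\ln(\theta/\rho)}\qquad(\chi\to\infty).$$
Since $Q=I$ in the lower bound, knowing the Lyapunov matrix in advance would not improve the leading term.

**Example 2 (Comparison of the Upper Bounds).** Let $n=100$ and $m=2$, so that $N=5250$. If $E^{(0)}$ and $\mathcal S$ are balls whose radii differ by a factor of only 10, then $I_{EA}\approx1.3\times10^8$. With $\rho=0.9$, $\theta=1$ and $\chi=10^4$, Equation (12) gives $I_{GEA}<255$, for every value of $n$.

For large sparse plants the eigenvector computation can be avoided.

**Corollary 2 (Nearly Linear Time).** *Suppose that Assumption 1 holds, that a bound $\kappa_Q\ge\operatorname{cond}Q$ is known, and that each sampled pair $(A,B)$ has at most $\nu$ non-zero entries. For fixed $m$, $\theta/\rho$, $\varepsilon$ and $\delta$, a gain with $p(F)\le\varepsilon$ can be found from independent samples, with probability at least $1-\delta$, in*
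$$O\big((\nu+n)\,\ln(2n\kappa_Q)\,\Lambda\ln2\Lambda\big)$$
*arithmetic operations, where $\Lambda=\ln(e+\chi^2)$.*

*Proof:* Let $s=\rho/\theta$, $\theta'=\sqrt{\rho\theta}$ and $K=\lceil\ln(256\,n\kappa_Q)/\ln(1/s)\rceil$. Replace Steps 1 and 2 as follows. Draw a standard Gaussian vector $z_0$, and compute $z_{j+1}=M^Tz_j/\theta'$ for $j<K$. If $\|z_K\|^2\ge\kappa_Q\|z_0\|^2$, make a correction with $Y=VM$ and $U=VB$, where $V$ has rows $z_0^T,\dots,z_{K-1}^T$.

In that case $z_K^TQz_K\ge z_0^TQz_0$, so $\|Y\|_Q\ge\theta'\|V\|_Q$. The proof of Theorem 1 applies with $\theta'$ in place of $\theta$. With $\omega=1/s-1$ there are thus at most $I(\chi,\sqrt s)=O(\Lambda)$ corrections.

Suppose now that $My=\lambda y$ with $\|y\|=1$ and $|\lambda|\ge\theta$. Then $\|z_K\|^2\ge s^{-K}|z_0^Ty|^2$. The real or the imaginary part of $y$ has norm at least $1/\sqrt2$, so $|z_0^Ty|\ge1/8$ with probability at least $3/4$. Also $\|z_0\|^2\le4n$ with probability at least $3/4$. Hence a failure triggers a correction with probability at least $1/2$.

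Use the stopping rule of Corollary 1 with $\varepsilon/2$. It takes $O(\Lambda\ln2\Lambda)$ samples, and each iteration costs $O(K(\nu+n))$ operations. ∎

**Remark 1.** The rate $\rho$ need not be known. Suppose that $\ell=\ln(\theta/\rho)\le1$. For $j=1,2,\dots$ and $i=0,\dots,j$, restart the algorithm with $s=\exp(-2^{-i})$ and $\omega=s^{-2}-1$, and abandon the run after $2^j$ corrections. Condition (13) remains true when $s$ increases. The run with $\ell/2<2^{-i}\le\ell$ is therefore never abandoned once $2^j$ exceeds a constant multiple of $I_{GEA}$. The total number of corrections is $O(I_{GEA}\ln(2+I_{GEA}))$.

## 4 Dropping the Quadratic Lyapunov Function

Algorithm 1 never uses $Q$, which suggests that it may succeed when no such matrix exists. In this section it is compared with arbitrary controllers.

**Assumption 2 (Stabilizability by Some Controller).** *There exist $\rho>0$, $\kappa\ge1$ and a control law*
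$$u_t=\varphi_t(x_0,\dots,x_t,\Delta_0,\dots,\Delta_{t-1})$$
*with the following property. For every $x_0$ and every sequence $\Delta_t\in\boldsymbol\Delta$, the system $x_{t+1}=A(\Delta_t)x_t+B(\Delta_t)u_t$ satisfies*
$$\max\{\|x_t\|,\|u_t\|\}\le\kappa\rho^t\|x_0\|\qquad\text{for all }t\ge0 .$$

The law may be nonlinear, discontinuous and time-varying, and it is not known to the algorithm.

**Theorem 3.** *Suppose that Assumption 2 holds and that $\theta>(1+\sqrt m)\rho$. Let $b=\sup_\Delta\|B\|$, and run Algorithm 1 with*
$$F_0=0,\qquad \omega=\frac{(\theta/\rho-1)^2}{m}-1>0 .$$
*Then on every sequence of samples the number of corrections is at most*
$$\frac{m\,\ln\big(1+2b^2\kappa^2/(m\rho^2)\big)}{\ln(1+\omega)-\omega/(1+\omega)}. \tag{14}$$
*Corollary 1 holds with this number as $I$.*

*Proof:* Let $\mathcal K$ be the set of all pairs $\rho^{-t}(x_t,u_t)$, taken over all $t\ge0$, all uncertainty sequences and all $\|x_0\|\le1$. It is bounded, and its first components include the unit ball. Since $u_t$ does not depend on $\Delta_t$, for every $(x,u)\in\mathcal K$ and every $\Delta$ the vector $\rho^{-1}(Ax+Bu)$ is again the first component of an element of $\mathcal K$.

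Put $\sigma=\rho/(\theta-\rho)$ and $S_i=\kappa^2(1+\omega\sigma^2)^i$. We claim that after $i$ corrections
$$(Fx-u)^TH(Fx-u)\le S_i\qquad\text{for all }(x,u)\in\mathcal K. \tag{15}$$
This holds for $i=0$. Assume it for $i$, and consider the next cut (6). Define
$$g=\sup_{(x,u)\in\mathcal K}\|Vx\| .$$
Then $0<\|V\|\le g<\infty$. For $(x,u)\in\mathcal K$ and $d=Fx-u$,
$$\|Yx-Ud\|=\|V(Ax+Bu)\|\le\rho g .$$
By (8), (15) and (10), the last of which is trivially true if $U=0$,
$$\theta\|Vx\|\le\|Yx\|\le\rho g+\sqrt{\tau S_i}.$$
Taking the supremum over $\mathcal K$ gives
$$(\theta-\rho)\,g\le\sqrt{\tau S_i}. \tag{16}$$
In particular $\tau>0$. Now (9) and (16) yield
$$d_+^TH_+d_+\le S_i+\frac{\omega}{\tau}\rho^2g^2\le(1+\omega\sigma^2)S_i ,$$
which proves (15) for $i+1$.

The matrix $V$ has two rows, so $\|U\|_F^2\le2b^2g^2$. By (11) and (16), this correction increases $\operatorname{tr}H$ by at most
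$$\frac{2\omega b^2S_i}{(\theta-\rho)^2}=\frac{2b^2}{\rho^2}(S_{i+1}-S_i).$$
After $T$ corrections we therefore have $\operatorname{tr}H\le m+2b^2S_T/\rho^2$. Hence
$$(1+\omega)^{T/m}\le(\det H)^{1/m}\le\Big(1+\frac{2b^2\kappa^2}{m\rho^2}\Big)(1+\omega\sigma^2)^T .$$
The choice of $\omega$ gives $m\sigma^2=1/(1+\omega)$, so
$$m\ln(1+\omega\sigma^2)\le\frac{\omega}{1+\omega}<\ln(1+\omega).$$
Taking logarithms in the preceding inequality proves (14). The proof of Corollary 1 uses only the bound on the number of corrections. ∎

Theorem 3 covers problems whose LMIs have no solution. The next example is a version of the known $\sqrt n$ gap for quadratic Lyapunov functions [1].

**Example 3.** Fix any $B$ and $F_*$, and let $A=\rho ze_j^T-BF_*$ with $z\in\{\pm1\}^n$ and $j\le n$. The law $u=F_*x$ contracts the maximum norm at the rate $\rho$, so Assumption 2 holds.

Suppose that some pair $(Q,F)$ satisfies $\|Q^{-1/2}(A+BF)Q^{1/2}\|\le1$ for all these plants. Taking half the difference of the closed loops for $z$ and $-z$ gives $\rho^2Q_{jj}\,z^TQ^{-1}z\le1$. Averaging over $j$ and $z$,
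$$1\ge\rho^2\operatorname{tr}(Q)\operatorname{tr}(Q^{-1})/n\ge\rho^2n .$$
Thus for $m=1$, $\rho=0.4$ and $n\ge7$, the family is not quadratically stabilizable. Nevertheless Theorem 3 applies with $\theta=1$, and gives at most $4\ln(1+12.5\,b^2\kappa^2)$ corrections.

It remains to examine the factor $1+\sqrt m$. Let $\mu_m=\mathbb E|\epsilon_1+\dots+\epsilon_m|$, where the $\epsilon_i$ are independent uniform signs. Then $\mu_1=1$. Hölder's inequality, with second moment $m$ and fourth moment at most $3m^2$, gives $\mu_m\ge\sqrt{m/3}$. The proof below uses a trace argument of the kind employed for projection constants, where the numbers $\mu_m$ also arise [13].

**Theorem 4.** *For all $m\ge1$, $\rho>0$ and $c<1+\mu_m$, there is a finite family with $m$ inputs that satisfies Assumption 2, and for which every gain $F$ has*
$$\max_\Delta\operatorname{spr}(A+BF)\ge c\rho .$$

*Proof:* Let $p$ be a multiple of $2^m$. Let $G\in\{\pm1\}^{p\times m}$ have rows $g_i^T$, with every sign vector occurring equally often, so that $G^TG=pI$. Take the orthogonal complement of $\operatorname{im}G$ in $\mathbb R^p$ as the state space, and let $\Pi$ be the orthogonal projection onto it. For $z\in\{\pm1\}^p$ and $i\le p$, define the plant
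$$x_+=\rho\,(x+Gu)_i\,\Pi z .$$

The function $|x|=\min_u\|x+Gu\|_\infty$ is a norm on the state space, and $|\Pi z|\le\|z\|_\infty=1$. A minimizing input gives $|x_+|\le\rho|x|$ for every plant, and satisfies $\|Gu\|_\infty\le2\|x\|_\infty$. By equivalence of norms, Assumption 2 holds.

Now let $F$ be a linear gain, and put $W=(I+GF)\Pi$. The closed loop of plant $(z,i)$ has rank at most one and spectral radius $\rho|(Wz)_i|$. The worst spectral radius is therefore $\rho\max_i\sum_j|W_{ij}|$. Since $\Pi G=0$, we have $\operatorname{tr}W=p-m$. Also, the range of $I-W$ lies in $\operatorname{im}G$.

Let $\Sigma_{ij}=\operatorname{sign}(g_i^Tg_j)$, with $\operatorname{sign}0=0$. By symmetry, $\mathbb E[\epsilon_l\operatorname{sign}(\epsilon_1+\dots+\epsilon_m)]=\mu_m/m$ for each $l$. Hence $\Sigma G=(p\mu_m/m)G$, and
$$\operatorname{tr}\big(\Sigma(I-W)\big)=\frac{p\mu_m}{m}\operatorname{tr}(I-W)=p\mu_m .$$
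The matrix $\Sigma$ has unit diagonal, so all entries of $2I-\Sigma$ lie in $[-1,1]$. It follows that
$$\sum_{i,j}|W_{ij}|\ge\operatorname{tr}\big((2I-\Sigma)W\big)=2(p-m)-p+p\mu_m .$$
Some row of $W$ thus has absolute sum at least $1+\mu_m-2m/p$. This exceeds $c$ when $p$ is large. ∎

## 5 Robust $\mathcal H_2$ and $\mathcal H_\infty$ Design

The design example in [18] concerns a bound on the worst-case $\mathcal H_2$ norm. Such specifications require only a different cut. Consider
$$x_{t+1}=Ax_t+Bu_t+E\xi_t,\qquad z_t=Cx_t+Du_t,$$
where all matrices depend on $\Delta$, and $B$ and $D$ are bounded. Fix $\gamma>0$ and one of the two norms. A gain now *fails* at $\Delta$ if $\operatorname{spr}(A+BF)\ge1$, or if the closed-loop norm from $\xi$ to $z$ exceeds $\gamma$.

**Assumption 3.** *There exist $\rho\in(0,1)$, $Q\succ0$ and $F_*$ such that the following holds for all $\Delta$, with $M_*=A+BF_*$ and $C_*=C+DF_*$. In the $\mathcal H_2$ case,*
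$$M_*QM_*^T+EE^T\preceq\rho^2Q,\qquad \operatorname{tr}(C_*QC_*^T)\le\gamma^2. \tag{17}$$
*In the $\mathcal H_\infty$ case,*
$$\begin{bmatrix}M_*\\C_*\end{bmatrix}Q\begin{bmatrix}M_*\\C_*\end{bmatrix}^T+\begin{bmatrix}EE^T&0\\0&0\end{bmatrix}\preceq\begin{bmatrix}\rho^2Q&0\\0&\gamma^2I\end{bmatrix}. \tag{18}$$

For $\rho=1$ these are the usual common-Lyapunov conditions. If those hold strictly on a compact family of plants, then Assumption 3 holds with the same $\gamma$ and some $\rho<1$.

Write $M=A+BF$ and $C_F=C+DF$. When $F$ fails, the cut is formed as follows.

**Algorithm 2 (Performance Cuts).**

(a) If $\operatorname{spr}M\ge1$, use (6) with $\theta=1$.

(b) If $M$ is stable and the $\mathcal H_2$ norm exceeds $\gamma$, solve $P=M^TPM+C_F^TC_F$ and take
$$Y=\begin{bmatrix}P^{1/2}M\\C_F\end{bmatrix},\qquad U=\begin{bmatrix}P^{1/2}B\\D\end{bmatrix}.$$

(c) If $M$ is stable and the $\mathcal H_\infty$ norm exceeds $\gamma$, find $|\zeta|=1$ and a complex vector $y$ such that $v^T=y^TC_F(\zeta I-M)^{-1}$ satisfies $\|v^TE\|>\gamma\|y\|$. Let the two rows of $Y$ be the real and imaginary parts of $\zeta v^T$. Let those of $U$ be the real and imaginary parts of $v^TB+y^TD$.

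**Theorem 5.** *Suppose that Assumption 3 holds for the chosen norm. Apply the update (7), with $\omega=\rho^{-2}-1$, to the corresponding cuts of Algorithm 2. Then on every sequence of samples there are at most $I(\chi',\rho)$ corrections, where*
$$\chi'=\Big(\beta+\sup_\Delta\|D\|_F/\gamma\Big)R/\rho$$
*and $\beta$, $R$ are as in (3). Corollary 1 holds with this bound and the present meaning of failure.*

*Proof:* We verify (13) with $s=\rho$ and $c=\beta+\sup_\Delta\|D\|_F/\gamma$. Both (17) and (18) imply (2), as well as $EE^T\preceq Q$. Case (a) is therefore covered by the proof of Theorem 1.

In case (b), $\operatorname{tr}(E^TPE)>\gamma^2$. Hence $\|Y\|_Q^2=\operatorname{tr}(PQ)>\gamma^2$. By (17),
$$\begin{aligned}\|Y-U(F-F_*)\|_Q^2&=\operatorname{tr}(PM_*QM_*^T)+\operatorname{tr}(C_*QC_*^T)\\&\le\rho^2\operatorname{tr}(PQ)-\operatorname{tr}(E^TPE)+\gamma^2\le\rho^2\|Y\|_Q^2 .\end{aligned}$$
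Moreover $\|U\|_F\le\beta\sqrt{\operatorname{tr}(PQ)}+\|D\|_F\le c\|Y\|_Q$.

In case (c),
$$\|Y\|_Q=\|v^TQ^{1/2}\|\ge\|v^TE\|>\gamma\|y\| .$$
Since $\zeta v^T=v^TM+y^TC_F$, the rows of $Y-U(F-F_*)$ are the real and imaginary parts of $v^TM_*+y^TC_*$. Apply (18) to the real and imaginary parts of $(v,y)$ and add the results:
$$\|Y-U(F-F_*)\|_Q^2\le\rho^2\|Y\|_Q^2+\gamma^2\|y\|^2-\|v^TE\|^2\le\rho^2\|Y\|_Q^2 .$$
Finally $\|U\|_F\le\beta\|Y\|_Q+\|D\|_F\|y\|\le c\|Y\|_Q$. Lemma 2 completes the proof. ∎

**Remark 2.** A continuous-time $\mathcal H_2$ problem, such as the one in [18], can be treated by replacing $(A,B,E)$ with $(I+hA,\,hB,\,\sqrt h\,E)$. If the continuous-time LMIs hold strictly on a compact family, then (17) holds for every sufficiently small $h>0$ and some $\rho<1$ depending on $h$.

Conversely, let $M=A+BF$ be a continuous-time closed loop for which $I+hM$ is stable. Then $M$ is Hurwitz, and the discrete controllability Gramian $X$ satisfies
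$$MX+XM^T+EE^T=-hMXM^T\preceq0 .$$
Thus $X$ dominates the continuous-time Gramian. A gain that passes the discrete test therefore meets the original specification.

## 6 Conclusions

A sequential method for robust state-feedback design was developed that updates the gain directly, without searching for a common Lyapunov matrix. For quadratically stabilizable families and a fixed margin, the worst-case number of corrections of the best deterministic algorithm is $m\ln\chi/\ln(\theta/\rho)$ to leading order, when the plant order is unrestricted. The method attains this number. With a different value of its single parameter, it comes within any factor larger than $1+\sqrt m$ of the decay rate that an arbitrary controller achieves under switching, including cases in which the LMIs are infeasible. With different cuts, it reaches the $\mathcal H_2$ and $\mathcal H_\infty$ levels of the LMI design under a decay margin. The arguments rely on the gain being unstructured and on the full state being measured, so output feedback and decentralized design are not covered.
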